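\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\p}{{\boldsymbol p}}
\newcommand{\D}{{\boldsymbol D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The Minimax Regret of Selecting $k$ Paths with the Minimum\\
Longest Path Length from End-to-End Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transfer that is split over $k$ paths ends when its slowest path does. Aoki and
Nakamura showed that the best $k$ paths in a capacitated network with $m$ edges
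can be learned with regret $\mathrm{poly}(m,k)\sqrt{n\ln n}$ in $n$ rounds,
provided that every traversed edge is timed. We determine how much of this
guarantee remains when only the $k$ path totals are observed. For $k=1$ the
$\sqrt n$ rate is known to survive. For $2\le k\le\exp((\ln n)^{1/9})$ we prove
that the minimax regret is $\Theta(n\sqrt{\ln k/\ln n})$ at every polynomial
horizon of sufficiently large degree. Up to a power of $\ln\ln n$, the same rate
holds until $n=\exp(m^{1/30})$. For $k=m$ the regret is linear at every polynomial
horizon.
\end{abstract}

\section{Introduction}

A sender that uses several routes at once can time each route from its two ends.
Timing the individual edges is harder, because the interior of the network must
cooperate. It is therefore useful to know whether a routing algorithm needs the
edge times.

Aoki and Nakamura \cite{AN} introduced an online problem in which a player
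repeatedly chooses $k$ paths under edge capacities and pays the largest of their
random traversal times. Their algorithm SDCB-MMLP estimates the distribution of
each edge from observed edge times, and its regret grows as $\sqrt{n\ln n}$. We ask
how far this result can be improved by weakening the feedback to end-to-end times.

They also observed that the means of the edges do not determine the best choice.
This alone is no obstacle to end-to-end learning, since variances and higher
cumulants also add along a path. Table~\ref{tab:ex} shows the real difficulty. The
two routes have the same first three moments. Route $A$ is nevertheless the better
one for two packets, because its times lie on a coarser lattice. Such lattice
structure disappears from the total when $A$ is placed in series with routes like
$B$. A player may then have to guess many consecutive choices correctly before
seeing any signal.

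\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
traversal time & $0$ & $1/2$ & $1$ & $3/2$ & $2$ & expected maximum of two copies\\
\midrule
route $A$ & $2/16$ & $0$ & $12/16$ & $0$ & $2/16$ & $156/128$\\
route $B$ & $1/16$ & $4/16$ & $6/16$ & $4/16$ & $1/16$ & $163/128$\\
\bottomrule
\end{tabular}
\caption{Two distributions of traversal time with three moments in common.}
\label{tab:ex}
\end{table}

We show that this effect costs about $\sqrt{\ln k/\ln n}$ per round. Informally,
the paths that hide the lattice for $n$ rounds have standard deviation about
$\sqrt{\ln n}$. The longest of $k$ such paths is spread over about
$\sqrt{\ln n/\ln k}$ lattice points, and the value of the lattice is the reciprocal
of that number. Theorem~\ref{thm:lower} proves the lower bound for every
algorithm. Theorem~\ref{thm:upper} gives an algorithm with regret
$O(n\sqrt{\ln k/\ln n})$ for arbitrary graphs, capacities and edge distributions,
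with a constant that does not depend on the graph. Corollary~\ref{cor:main} states
the range in which the two bounds match.

\section{Related Work}

The closest work is \cite{AN}, which builds on the SDCB policy of Chen et al.\
\cite{Chen}. Hu and Ghuge \cite{HG} recently obtained near-optimal regret for a
broad class of monotone stochastic problems. All of these results use observations
of the individual variables.

For one path, end-to-end feedback was studied by Awerbuch and Kleinberg \cite{AK}
and Talebi et al.\ \cite{Tal}. That problem is a linear bandit, so its regret is
$\mathrm{poly}(m)\sqrt n$ up to logarithms \cite{DHK}. Han et al.\ \cite{HWC}
proved exponential lower bounds for nonlinear combinatorial bandits against an
adversary. In our setting the edges are independent and stationary, and we
determine the regret during the long period before all actions can be tried.
Characteristic functions are a standard tool in delay tomography \cite{CCB}, where
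the aim is to identify the edge distributions. Our upper bound needs no
identifiability.

Several ingredients are borrowed. Diakonikolas, Kane and Stewart
\cite[Proposition~B.2]{DKS} showed that sums of independent $\{0,1,2\}$-valued
variables can have opposite parities and many equal moments. Our first construction
starts from their example. Our second is inspired by Newman's rational
approximation of $|x|$ \cite{New}. The upper bound counts informative rounds in the
manner of Russo and Van Roy \cite{RV}, using dissociated sets \cite{TV}. It also
uses the decomposition into fair coins that underlies the Kolmogorov--Rogozin
inequality \cite{Rog}.

\section{Problem Formulation}

We use the model of \cite{AN} and change only the observations. A directed graph
$G=(V,E)$ has a source, a sink and at most $m$ edges, with parallel edges allowed.
Edge $i$ has a capacity $u_i\in\mathbb N$ and an unknown distribution $D_i$ on
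$[0,1]$. We write $\D=(D_i)_{i\in E}$. Let $\F\ne\emptyset$ consist of the lists
$\p=(p_1,\dots,p_k)$ of simple source--sink paths that use each edge $i$ at most
$u_i$ times. A path may be repeated. Each traversal of edge $i$ takes an independent
time with distribution $D_i$. In each round $t=1,\dots,n$ the player
\begin{enumerate}[nosep]
\item chooses $\p(t)\in\F$;
\item observes only the totals $L_1(t),\dots,L_k(t)$ of the chosen paths;
\item pays $\max_jL_j(t)$.
\end{enumerate}
Let $r_\D(\p)=\E\max_jL_j$. The regret of an algorithm $\pi$ and the minimax regret
are
\[
\Reg^\pi_\D(n)=\E\sum_{t=1}^n\Big(r_\D(\p(t))-\min_{\p\in\F}r_\D(\p)\Big),
\qquad
\Reg^*(m,k,n)=\sup_{G,u}\inf_\pi\sup_\D\Reg^\pi_\D(n).
\]
Throughout, $k\ge2$ and
\[
\Lambda=\ln n,\qquad \ell=\ln k .
\]
The letters $c$ and $C$ denote positive absolute constants that may change from
line to line. For a path $p$, let $F_p^\D$ be the CDF of its total time and let
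$\phi_p^\D$ be its characteristic function.

\section{Proposed Method}

The edge distributions cannot in general be recovered from path totals. Our
algorithm PCS-MMLP (Path Confidence Sets for MinMax-Length Path,
Algorithm~\ref{alg}) therefore keeps every list of edge distributions that explains
the paths played so far. It acts on the most favorable such list.

\begin{algorithm}[ht]
\caption{PCS-MMLP}\label{alg}
\begin{algorithmic}[1]
\State $\mathcal C\gets$ all lists of edge distributions on $[0,1]$
\Loop\ (until round $n$)
\State choose $(\p,\D')\in\F\times\mathcal C$ minimizing $r_{\D'}(\p)$;
       if $\mathcal C=\emptyset$, choose any $\p$
\State play $\p$ for a block of $\lceil\sqrt n\rceil$ rounds
\State $\hat F_j\gets$ the empirical CDF of the totals of $p_j$ in this block,
       for $j=1,\dots,k$
\State $\mathcal C\gets\{\D''\in\mathcal C:
       \int_0^m|F_{p_j}^{\D''}-\hat F_j|\le n^{-1/5}\text{ for all }j\}$
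\EndLoop
\end{algorithmic}
\end{algorithm}

The minimum exists because $\mathcal C$ is weakly compact and $r_{\D'}(\p)$ is
continuous in $\D'$.

\section{Upper Bound}

In this section and Appendix~\ref{app:compare} we assume
\begin{equation}\label{eq:range}
m\ge2,\qquad n\ge m^{C_0},\qquad \ell\le\Lambda^{1/9},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. In particular $n$ is large.
Put $\delta=n^{-1/20}$.

The main step is the next lemma. It shows that a model of the paths is adequate
once it is accurate at the frequencies where the true characteristic functions are
not small.

\begin{lemma}\label{lem:compare}
Let $L_1,\dots,L_k$ be independent, and let $L'_1,\dots,L'_k$ be independent. Suppose
that each is a sum of at most $m$ independent $[0,1]$-valued variables, and that
their characteristic functions satisfy, for every $j$,
\begin{equation}\label{eq:star}
|\phi'_j(\omega)-\phi_j(\omega)|\le\delta
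\quad\text{whenever }\omega\in[0,\Lambda]\text{ and }|\phi_j(\omega)|\ge\delta .
\end{equation}
Then $\E\max_jL_j\le\E\max_jL'_j+C\sqrt{\ell/\Lambda}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\begin{lemma}[DKW inequality \cite{Mas}]\label{lem:dkw}
The empirical CDF $\hat F$ of $b$ independent samples from $F$ satisfies
$\P[\sup_x|\hat F(x)-F(x)|>\epsilon]\le2e^{-2b\epsilon^2}$ for every $\epsilon>0$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under \eqref{eq:range}, for every network and every $\D$,
\[
\Reg_\D^{\text{\rm PCS-MMLP}}(n)\le Cn\sqrt{\frac{\ln k}{\ln n}} .
\]
\end{theorem}
\begin{proof}
Write $\phi_p=\phi_p^\D$, and identify each path with its incidence vector. Let
$\mathcal W$ be the set of multiples of $\delta/(4m)$ in $[0,\Lambda]$. For the
analysis, keep an initially empty set of paths $\mathcal B_\omega$ for each
$\omega\in\mathcal W$. After a block, consider its paths in turn. Insert $p$ into
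$\mathcal B_\omega$ if $|\phi_p(\omega)|\ge\delta/2$ and $p$ is not a combination of
the current members with coefficients in $\{-1,0,1\}$. We split the regret into
three parts.

\medskip\noindent
(A) Regret when $\D$ is removed from $\mathcal C$.

By Lemma~\ref{lem:dkw}, this happens with probability at most
$2kn\exp(-2n^{1/10}/m^2)\le n^{-2}$. A round costs at most $m$, so the contribution
is at most $1$. In (B) and (C) we assume that $\D$ is never removed.

\medskip\noindent
(B) Regret in blocks that cause an insertion.

The subset sums of $\mathcal B_\omega$ are distinct. Otherwise the newest member in
a nontrivial relation would not have been inserted. Thus
$2^{|\mathcal B_\omega|}\le(|\mathcal B_\omega|+1)^m$, which gives
$|\mathcal B_\omega|\le4m^2$. There are at most $4m^2|\mathcal W|$ such blocks, and
together they cost $O(m^4\Lambda\sqrt n/\delta)=O(n^{3/5})$.

\medskip\noindent
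(C) Regret in the other blocks.

Let $(\p,\D')$ be chosen in such a block, write $\phi'_p=\phi_p^{\D'}$, and let $p$ be
a path of $\p$. Suppose $\omega\in\mathcal W$ and $|\phi_p(\omega)|\ge\delta/2$. Since
$p$ is not inserted, there are disjoint
$\mathcal B_+,\mathcal B_-\subseteq\mathcal B_\omega$ with
$p+\sum_{b\in\mathcal B_-}b=\sum_{b\in\mathcal B_+}b$. By independence of the edges,
\[
\phi_p(\omega)\prod_{b\in\mathcal B_-}\phi_b(\omega)
=\prod_{b\in\mathcal B_+}\phi_b(\omega),
\]
and the same identity holds for $\phi'$. Every $b\in\mathcal B_\omega$ was played
in an earlier block, and $\D,\D'\in\mathcal C$. Hence
\[
|\phi'_b(\omega)-\phi_b(\omega)|\le\omega\int_0^m|F_b^{\D'}-F_b^\D|\le2\Lambda\delta^4 .
\]
Also $|\phi_b(\omega)|\ge\delta/2$. Dividing the two identities gives
$|\phi'_p(\omega)/\phi_p(\omega)-1|\le Cm^2\Lambda\delta^3\le\delta/2$.

Both $\phi_p$ and $\phi'_p$ are $m$-Lipschitz, so passing to the nearest point of
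$\mathcal W$ proves \eqref{eq:star}. Lemma~\ref{lem:compare} and the choice of
$(\p,\D')$ now give
\[
r_\D(\p)\le r_{\D'}(\p)+C\sqrt{\ell/\Lambda}
\le\min_{\p'\in\F}r_\D(\p')+C\sqrt{\ell/\Lambda}.
\]
Adding the three parts proves the theorem.
\end{proof}

\section{Lower Bound}

In this section and Appendix~\ref{app:pair}, $m$ exceeds a sufficiently large
absolute constant, $m\le n$, and $k\le n$. We first use integer traversal times and
later rescale them to $[0,1]$.

We identify a distribution $\nu$ on the integers with its generating function
$\nu(z)$. Thus $\beta(z)=(1+z)/2$ is a fair bit, and products represent independent
sums. If $\nu(-1)=0$, then
\[
\nu^\pm(z)=\nu(z)\pm\nu(-z)
\]
is $\nu$ conditioned on an even ($+$) or odd ($-$) value. Let $M_h(\nu)$ be the
expected maximum of $h$ independent samples from $\nu$.

\subsection{Parity and the longest path}

\begin{lemma}\label{lem:gain}
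Let $T$ be a sum of independent $\{0,\dots,d\}$-valued variables, where $d\ge1$ and
$\Var T\le v$. Let $\nu$ be the distribution of $T$ plus an independent fair bit.
There are $2\le h\le k$ and $\sigma\in\{+,-\}$ such that
\[
M_h(\nu)-M_h(\nu^\sigma)\ge\frac{c}{\sqrt{v/\ell}+d}.
\]
\end{lemma}
\begin{proof}
The distributions $\nu^+$ and $\nu^-$ are obtained by rounding $T$ up to an even
and an odd integer, respectively. Both roundings commute with maxima, and the two
roundings of an integer $x$ add up to $2x+1$. For independent copies
$T_1,\dots,T_h$ we therefore have
\[
\tfrac12\big(M_h(\nu^+)+M_h(\nu^-)\big)=\E\max_jT_j+\tfrac12 .
\]
Adding independent fair bits increases the maximum by $1/2$ in expectation if it
is attained once, and by at least $3/4$ if there is a tie. So for some $\sigma$,
\[
M_h(\nu)-M_h(\nu^\sigma)\ge\tfrac14\P[\text{there is a tie for }\max_jT_j].
\]

Let $Q$ be the quantile function of $T$, and put $a=\lfloor\log_2k\rfloor$. The
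inequalities of Bernstein and Chebyshev give
$Q(1-2^{-a-1})-Q(1/2)\le C(\sqrt{va}+da)$. Hence there is $h\in\{2,4,\dots,2^a\}$
such that $Q$ takes at most $W=C(\sqrt{v/\ell}+d)$ values on
$I=(1-\frac1h,1-\frac1{2h}]$.

Write $T_j=Q(U_j)$ with independent uniform $U_j$. The probability that two of the
$U_j$ lie in $I$ and all others lie below $I$ is
$\binom h2(2h)^{-2}(1-1/h)^{h-2}\ge1/(8e)$. Given this event, those two values of
$T_j$ coincide with probability at least $1/W$.
\end{proof}

\subsection{A graph on which every algorithm fails}

Let $\Gamma=\{e^{\ii\theta}:|\theta|\le\pi/3\}$ and $0<\kappa<1$. We call two
distributions $(A,B)$ a \emph{$(\kappa,d,K)$-pair} if each is a sum of at most $K$
independent $\{0,\dots,d\}$-valued variables, $A$ is supported on even integers, and
on the unit circle
\begin{equation}\label{eq:pair}
|A-B|\le n^{-10}\text{ on }\Gamma,\qquad
|B|\le\kappa\text{ off }\Gamma,\qquad
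|A|\le\kappa\text{ off }\Gamma\cup-\Gamma .
\end{equation}
Put $N=\lceil80\Lambda\rceil$. We use two pairs. The first is elementary. The second
has a much smaller variance, which matters when many stages are joined in series.

\begin{lemma}\label{lem:simple}
Each of $(\beta^N)^\pm$ is a sum of at most $N$ independent $\{0,1,2\}$-valued
variables, and $((\beta^N)^+,\beta^N)$ is an $(n^{-10},2,N)$-pair.
\end{lemma}
\begin{proof}
Every root of $(1+z)^N\pm(1-z)^N$ satisfies $|1+z|=|1-z|$ and so lies on the
imaginary axis. Thus $(\beta^N)^\pm$ is a product of factors $z$ and
$(z^2+a)/(1+a)$ with $a>0$. Conditions \eqref{eq:pair} follow from
$|\beta(-z)|\le1/2$ on $\Gamma$, $|\beta(z)|\le\sqrt3/2$ off $\Gamma$, and
$2(\sqrt3/2)^N\le n^{-10}$.
\end{proof}

\begin{lemma}\label{lem:pair}
There is a $(0.9,d,K)$-pair with $2\le d\le C\ln^2\Lambda$, $K\le\Lambda^{27}$ and
$\Var B\le C\ln^3\Lambda$.
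\end{lemma}
\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $(A,B)$ be a $(\kappa,d,K)$-pair with $2\le d\le m$. Suppose that the integers
$w\ge2$ and $0\le j_0<s$ satisfy
\[
\kappa^{s-j_0}\le n^{-10},\qquad
\P[\mathrm{Bin}(s,1/w)>j_0]\le n^{-3},\qquad swK+N+1\le m .
\]
Then, with $v=N+s\Var B$,
\[
\Reg^*(m,k,n)\ge\frac{cn}{d\sqrt{v/\ell}+d^2}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gain} to $\nu=\beta^NB^s$ to obtain $h$ and $\sigma$.

\emph{The graph.} Its main part is a chain of $N$ edges with total distribution
$(\beta^N)^\sigma$, followed by $s$ stages in series. Each stage consists of $w$
parallel chains of $K$ edges. All these edges have capacity $k$. If $h<k$, we add a
direct source--sink edge with time $0$ and capacity $k-h$. Thus every feasible
choice sends at least $h$ paths through the main part.

Draw $x$ uniformly from $\{1,\dots,w\}^s$. In stage $i$, give chain $x_i$ the total
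distribution $A$ and give the other chains the distribution $B$. Spare edges have
time $0$. Dividing all times by $d$ gives a valid instance.

\emph{The path distributions.} Before rescaling, a main path that agrees with $x$ in
$j$ stages has distribution $\nu_j=(\beta^N)^\sigma A^jB^{s-j}$. We claim that
\begin{equation}\label{eq:tv}
\|\nu_j-\nu\|_1\le n^{-6}\quad(j\le j_0),\qquad
\|\nu_s-\nu^\sigma\|_1\le n^{-6},
\end{equation}
where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

On $\Gamma$ we have $|\nu_j-\nu|\le2^{-N}+sn^{-10}$ for all $j$. Off $\Gamma$ we have
$|\nu_j-\nu|\le2\kappa^{s-j_0}$ for $j\le j_0$. The polynomial $\nu_s-\nu^\sigma$ has
modulus at most $2^{-N}+sn^{-10}+\kappa^s$ on $\Gamma$. It is even or odd, so the same
bound holds on $-\Gamma$. Elsewhere on the circle its modulus is at most
$3\kappa^s$. Each polynomial in \eqref{eq:tv} is therefore bounded by $5n^{-9}$ on
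the circle, and so are its coefficients. Its degree is at most $dm\le n^2$, which
proves \eqref{eq:tv}.

\emph{The regret.} Call a main path \emph{close} if it agrees with $x$ in more than
$j_0$ stages. Run the player in a reference environment where every main path
returns an independent sample of $\nu$, divided by $d$. This run is independent of
$x$ and uses at most $nk\le n^2$ paths. It therefore uses a close path with
probability at most $1/n$. By \eqref{eq:tv}, we can couple it with the true run so
that they agree until a close path is chosen, except with probability $n^{-4}$.
Hence the true run uses no close path with probability at least $1/2$.

Rescaled totals lie in $[0,m]$. By \eqref{eq:tv}, a choice without close paths has
expected cost at least $M_h(\nu)/d-n^{-4}$. Sending $h$ paths along $x$ and the rest
along the direct edge costs at most $M_h(\nu^\sigma)/d+n^{-4}$. By
Lemma~\ref{lem:gain}, the regret averaged over $x$ is at least
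\[
\frac n2\Big(\frac{c}{d\sqrt{v/\ell}+d^2}-2n^{-4}\Big).
\]
The last term is negligible because $d\le n$ and $v\le nd^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large, $m\le n\le\exp(m^{1/30})$ and $2\le k\le n$. The
following bounds hold, already on series-parallel graphs.
\begin{enumerate}[label=(\arabic*)]
\item (edge times in $\{0,\frac12,1\}$)
\[
\Reg^*(m,k,n)\ge cn\sqrt{\frac{\ln k}{\ln n}}\cdot\sqrt{\frac{\ln m}{\ln n}} .
\]
\item (edge times in $[0,1]$)
\[
\Reg^*(m,k,n)\ge cn\sqrt{\frac{\ln k}{\ln n}}\cdot\frac1{(\ln\ln n)^4} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Apply Lemma~\ref{lem:graph} to the pair of Lemma~\ref{lem:simple}, with
$w=\lfloor\sqrt m\rfloor$, $s=\lceil3\Lambda/\ln w\rceil$ and $j_0=s-1$. The binomial
probability is $w^{-s}\le n^{-3}$, and the number of edges is
$O(\Lambda^2\sqrt m)\le m$. We have $d=2$ and $v=O(\Lambda^2/\ln m)$. The claim
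follows because $\ell\ln m\le\Lambda^2$.

(2) Use the pair of Lemma~\ref{lem:pair}, with $w=2$, $s=4\lceil100\Lambda\rceil$ and
$j_0=3s/4$. Then $0.9^{s/4}\le n^{-10}$, and Hoeffding's inequality bounds the
binomial probability by $e^{-s/8}\le n^{-3}$. The number of edges is
$O(\Lambda^{28})\le m$. Since $v=O(\Lambda\ln^3\Lambda)$ and $\ell\le\Lambda$, we have
$d\sqrt{v/\ell}+d^2\le C\sqrt{\Lambda/\ell}\,\ln^4\Lambda$.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the main result.

\begin{corollary}\label{cor:main}
Let $m$ be sufficiently large.
\begin{enumerate}[label=(\arabic*)]
\item If $m^{C_0}\le n\le\exp(m^{1/30})$ and $2\le k\le\exp((\ln n)^{1/9})$, then
\[
\frac{c}{(\ln\ln n)^4}\le\frac{\Reg^*(m,k,n)}{n\sqrt{\ln k/\ln n}}\le C .
\]
If in addition $n\le m^a$, the left side may be replaced by $c/\sqrt a$.
\item If $m\le n\le\min\{m^a,\exp(m^{1/30})\}$, then $\Reg^*(m,m,n)\ge cn/a$.
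\end{enumerate}
\end{corollary}

For example, take $k=2$ and $m=\lceil(\ln n)^{30}\rceil$. With edge times, SDCB-MMLP
has regret $\sqrt n\,(\ln n)^{O(1)}$ \cite{AN}. With path totals, the minimax regret
is $n/(\ln n)^{1/2+o(1)}$. In particular, no algorithm that sees only path totals
has regret $\mathrm{poly}(m)\,n^{1-\epsilon}$ for a fixed $\epsilon>0$. Some upper
limit on $n$ is necessary in Theorem~\ref{thm:lower}, since on a fixed graph the
player can eventually treat each element of $\F$ as a separate arm.

\section{Conclusion}

The $\sqrt n$ guarantee for selecting $k\ge2$ paths cannot be extended from edge
times to end-to-end times with polynomial dependence on the network size. The
optimal rate becomes $n\sqrt{\ln k/\ln n}$.

Three gaps remain. At superpolynomial horizons our bounds differ by a factor of at
most $O((\ln\ln n)^4)$. The upper bound assumes $\ln k\le(\ln n)^{1/9}$, and we do
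not know the exact rate for larger $k$. Finally, our bounds are statistical. We make
no claim that PCS-MMLP is computationally efficient, and the constants in its
analysis are very large.

\appendix
\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

We first show that $\phi_j$ and $\phi'_j$ agree on a whole initial interval, which
either is long or ends where $\phi'_j$ is very small. We then show that in the second
case $L'_j$ is insensitive to small shifts. Adding noise that removes the higher
frequencies completes the proof.

\subsection{Agreement at low frequencies}

We use the Remez inequality \cite{BE}. If $P$ is a polynomial of degree at most $q$
and $S$ is a subset of positive measure of an interval $I$, then
$\sup_I|P|\le(4|I|/|S|)^q\sup_S|P|$. The complex case follows by applying the real
case to $\operatorname{Re}(e^{\ii\alpha}P)$.

\begin{lemma}\label{lem:low}
There is an absolute constant $\gamma>0$ with the following property. For each pair
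$(\phi,\phi')=(\phi_j,\phi'_j)$ of Lemma~\ref{lem:compare}, there is
$\Omega\in[1,\Lambda]$ such that $|\phi-\phi'|\le n^{-\gamma}$ on $[-\Omega,\Omega]$,
and either $\Omega>\Lambda-1$ or
\begin{equation}\label{eq:dark}
\int_\Omega^{\Omega+1}-\ln|\phi'(\omega)|\,d\omega\ge\gamma\Lambda/2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma_0=e^{-100}/480$ and $\gamma=\gamma_0/2$. By conjugation it suffices to
treat $\omega\ge0$. For a $[0,1]$-valued $X$ with an independent copy $\tilde X$, we
have $|\E e^{\ii\omega X}|^2=\E\cos\omega(X-\tilde X)$. This is nonincreasing on
$[0,\pi]$, and at $\omega=1$ it is at most $1-\frac23\Var X$. Hence $|\phi|$ is
nonincreasing on $[0,\pi]$ and $|\phi(1)|\le e^{-\Var(L)/3}$. The same holds for
$\phi'$ and $L'$.

Suppose first that $|\phi(1)|\le n^{-\gamma_0}$. Choose $\omega_0\le1$ with
$|\phi(\omega_0)|=n^{-\gamma_0}$. By \eqref{eq:star}, $|\phi-\phi'|\le\delta$ on
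$[0,\omega_0]$. By monotonicity, both functions have modulus at most
$2n^{-\gamma_0}$ on $[\omega_0,2]$. Thus $\Omega=1$ works.

Now suppose that $|\phi(1)|>n^{-\gamma_0}$. Then $|\phi-\phi'|\le\delta$ on $[0,1]$,
so both variances are at most $4\gamma_0\Lambda$. A first-order expansion at
$\omega=\sqrt\delta/m$ gives $|\E L-\E L'|\le\delta/\omega+m^2\omega\le1$. Every
$[0,1]$-valued $X$ satisfies $\E e^{y(X-\E X)}\le\exp(e^{|y|}\Var X)$. Therefore the
entire function $f(z)=e^{-\ii z\E L}(\phi(z)-\phi'(z))$ satisfies
\[
|f(z)|\le M:=2e^{100}n^{1/120}\qquad(|\operatorname{Im}z|\le100).
\]

Let $\Omega$ be the least positive integer such that $\Omega>\Lambda-1$ or the set
$\{|\phi|\ge\delta\}$ has measure less than $1/2$ in $[\Omega,\Omega+1]$. For each
integer $0\le a<\Omega$, condition \eqref{eq:star} gives $|f|\le\delta$ on at least
half of $[a,a+1]$. Let $P$ be the Taylor polynomial of $f$ at $a+1$ of degree
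$q=\lceil\log_{100}(1/\delta)\rceil$. Cauchy's estimates give $|f-P|\le M\delta$ on
$[a,a+2]$. On that interval the Remez inequality gives
\[
|f|\le16^q(\delta+M\delta)+M\delta\le CM\delta^{1/3}\le Cn^{-1/120}.
\]
This bound therefore holds on $[0,\Omega+1]$. If $\Omega\le\Lambda-1$, then on at
least half of $[\Omega,\Omega+1]$ we have
$|\phi'|\le\delta+Cn^{-1/120}\le n^{-\gamma}$. This gives \eqref{eq:dark}.
\end{proof}

\subsection{Insensitivity to shifts}

\begin{lemma}\label{lem:edge}
If $\psi$ is the characteristic function of a $[0,1]$-valued variable and
$\Omega\ge1$, then $\int_\Omega^{\Omega+1}-\ln|\psi|\le C\Omega\ln(2\Omega)$.
\end{lemma}
\begin{proof}
Put $R=2\Omega$. We have $\psi(0)=1$ and $|\psi(z)|\le e^{|z|}$. By Jensen's formula
at radius $4R$, $\psi$ has at most $6R$ zeros in $|z|<2R$. Divide $\psi$ by the
factors $2R(z-a)/(4R^2-\bar az)$ for these zeros $a$. The quotient $\psi_0$ has no
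zeros in that disc, and it satisfies $|\psi_0|\le e^{2R}$ and $|\psi_0(0)|\ge1$.
Harnack's inequality for $2R-\ln|\psi_0|$ gives $-\ln|\psi_0|\le4R$ on $|z|\le R$.
There each removed factor has modulus at least $|z-a|/(3R)$, so it contributes at
most $\ln(6eR)$ to the integral. The total is at most $4R+6R\ln(6eR)$.
\end{proof}

The next bound is multiplicative. This is what allows us to sum over the $k$ paths
without losing a factor of $k$.

\begin{lemma}\label{lem:shift}
Let $L'$ be a sum of independent $[0,1]$-valued variables that satisfies
\eqref{eq:dark} for some $1\le\Omega\le\Lambda^{2/3}$. Let $g:\mathbb R\to[0,1]$ be
nondecreasing, and put $H(u)=\E g(L'+u)+1/k$. Then for every $u$,
\[
H\Big(u+\frac1{4\Omega}\Big)\le(1+\eta)H(u),\qquad
\eta=C\sqrt{\frac{\ell\,\Omega\ln(2\Omega)}{\Lambda}} .
\]
\end{lemma}
\begin{proof}
By translating $g$ we may take $u=0$. Put $\Delta=1/(4\Omega)$.

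\emph{Grouping the edges.} Add the summands to a group one at a time. Close the
group as soon as the characteristic function of its sum has modulus at most $1/3$
somewhere on $[0,2\Omega]$, and then start a new group. By Lemma~\ref{lem:edge},
each group contributes at most $\ln3+C\Omega\ln(2\Omega)$ to \eqref{eq:dark}. The
number $s$ of closed groups therefore satisfies
\[
s\ge\frac{c\Lambda}{\Omega\ln(2\Omega)}\ge\frac{c\Lambda^{1/3}}{\ln\Lambda}.
\]
In particular, $s/\ell$ exceeds any given constant when $n$ is large.

Let $Q$ be the quantile function of the sum of a closed group. Then
$Q(7/8)-Q(1/8)\ge\Delta$. Otherwise its characteristic function would have modulus
at least $\frac34\cos\frac14-\frac14>\frac13$ throughout $[0,2\Omega]$. Represent
the sum as $Q(U)$ with $U$ uniform, and call the group \emph{active} if
$\min(U,1-U)<1/8$. The number $a$ of active groups is $\mathrm{Bin}(s,1/4)$, so
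\[
\P[a<s/8]\le e^{-s/32}\le\frac1{k\sqrt s}.
\]
Condition on all the values $\min(U,1-U)$ and on all summands outside the active
groups, and assume $a\ge s/8$. Then $L'=y+\sum_{i=1}^ab_i\xi_i$, where $y$ and
$b_i\ge\Delta$ are constants and the $\xi_i$ are independent fair bits.

\emph{Flipping one bit.} Let $W=\sum_i\xi_i$. Unless $W=a$, change a uniformly
chosen zero of $\xi$ to one. This increases $L'$ by at least $\Delta$. It produces a
given vector of weight $w$ with probability $2^{-a}\rho(w)$, where
$\rho(w)=w/(a-w+1)$. Hence, conditionally,
\[
\E g(L'+\Delta)\le\E[g(L')\rho(W)]+2^{-a}.
\]
Put $t=\lceil\sqrt{a\ell}\rceil$ and $w_0=\lceil a/2\rceil+2t$. The function $\rho$ is
increasing, and $1\le\rho(w_0)\le1+C\sqrt{\ell/a}$. Since
$\rho(w)\P[W=w]=\P[W=w-1]$, a telescoping sum gives
$\E[(\rho(W)-1)\mathbf 1\{W>w_0\}]=\P[W=w_0]-2^{-a}$. Using $0\le g\le1$, we obtain
\[
\E g(L'+\Delta)\le\rho(w_0)\,\E g(L')+\P[W=w_0].
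\]
Unimodality and Hoeffding's inequality give
$t\,\P[W=w_0]\le\P[W\ge a/2+t]\le1/k$. Removing the conditioning yields
$H(\Delta)-H(0)\le C\sqrt{\ell/s}\,H(0)$, as required.
\end{proof}

\subsection{Proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compare}}]
Let $q=\lceil\Lambda^{1/9}\rceil\ge\ell$ and $\sinc x=(\sin x)/x$. Take independent
$\zeta_1,\dots,\zeta_k$, independent of all the $L_j$ and $L'_j$, with density
proportional to
\[
\sinc^4(x/8)\,\sinc^{2q}\big(x/(4q)\big).
\]
This function is even, its integral is at least $c$, and its Fourier transform
vanishes outside $[-1,1]$. The first factor is $O(x^{-4})$, and the second is at most
$9^{-q}$ for $|x|>12q$. Thus
\[
\E\zeta_j^2\le C,\qquad \E[|\zeta_j|\mathbf 1\{|\zeta_j|>12q\}]\le C9^{-q}.
\]
Take $\Omega_j$ from Lemma~\ref{lem:low}, and let $Z_j=\zeta_j/\Omega_j$.

\emph{Adding the noise.} By Fourier inversion, the densities of $L_j+Z_j$ and
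$L'_j+Z_j$ differ by at most $\Lambda n^{-\gamma}$ at every point. Both variables have
second moment $O(m^2)$. Let $f$ be $1$-Lipschitz, and assume without loss of
generality that $f(0)=0$. Splitting the integral at $|x|=n^{\gamma/3}$ gives
\[
|\E f(L_j+Z_j)-\E f(L'_j+Z_j)|\le C(\Lambda+m^2)n^{-\gamma/3}\le\frac1{k\sqrt\Lambda},
\]
where the last step uses \eqref{eq:range}. By Jensen's inequality, and then by
replacing the variables one at a time,
\begin{equation}\label{eq:add}
\E\max_jL_j\le\E\max_j(L_j+Z_j)\le\E\max_j(L'_j+Z_j)+\Lambda^{-1/2}.
\end{equation}

\emph{Truncating the noise.} Put $Y_j=Z_j\mathbf 1\{|\zeta_j|\le12q\}$ if
$\Omega_j\le q\sqrt\Lambda$, and put $Y_j=0$ otherwise. Then
\begin{equation}\label{eq:trunc}
\E\max_j|Z_j-Y_j|\le Ck9^{-q}+12\Lambda^{-1/2}\le C\Lambda^{-1/2}.
\end{equation}

\emph{Removing the noise.} Let $J$ be the least index that maximizes $L'_j+Y_j$. Let
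$g_j(x)$ be the probability that $J=j$ when $L'_j+Y_j$ is replaced by $x$. This
function is nondecreasing. Put $H_j(u)=\E g_j(L'_j+u)+1/k$. Since $Y_j$ is symmetric,
$\P[J=j]\ge\frac12\E g_j(L'_j)$, and so $\sum_jH_j(0)\le3$. Since $\E Y_j=0$,
\begin{equation}\label{eq:remove}
\E\max_j(L'_j+Y_j)-\E\max_jL'_j\le\E Y_J
=\sum_j\E\big[Y_j\big(H_j(Y_j)-H_j(0)\big)\big].
\end{equation}
Only indices with $\Omega_j\le q\sqrt\Lambda\le\Lambda^{2/3}$ contribute. For them
\eqref{eq:dark} holds, so Lemma~\ref{lem:shift} applies with a parameter $\eta_j$. It
satisfies $(q\eta_j)^2\le Cq^4\Lambda^{-1/2}\ln\Lambda$, and hence $48q\eta_j\le1$ for
large $n$. When $Y_j\ne0$, we apply that lemma $\lceil4|\zeta_j|\rceil\le48q$ times
and use the monotonicity of $H_j$ to get
\[
|H_j(Y_j)-H_j(0)|\le2(4|\zeta_j|+1)\,\eta_jH_j(0).
\]
The $j$th term of \eqref{eq:remove} is therefore at most
$C\eta_jH_j(0)/\Omega_j\le C\sqrt{\ell/\Lambda}\,H_j(0)$. Summing over $j$ and using
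\eqref{eq:add} and \eqref{eq:trunc} proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

We approximate the fair bit $\beta$ on $\Gamma$ by a ratio $P/Q$ of two distributions
on the even integers. Up to a common shift, the pair will be $A=P$ and $B=\beta Q$.
Put
\[
\lambda=4\ln\Lambda,\qquad M=\lceil\Lambda^2\rceil,\qquad
\tau=M^{-4},\qquad R=2M^2/\tau .
\]

\subsection{Ratios of rare events}

\begin{lemma}\label{lem:roots}
Let $H(y)=1+\sum_{i\ge1}h_iy^i$ have real coefficients with $\sum_i|h_i|R^i<1$. There
are $x_1,\dots,x_M,x'_1,\dots,x'_M\in[0,\tau]$ such that, uniformly for $|y|\le1$,
\[
\prod_{i=1}^M\frac{1+x'_iy}{1+x'_i}
=\big(1+O(2^{-M})\big)\,\frac{H(y)}{H(1)}\prod_{i=1}^M\frac{1+x_iy}{1+x_i}.
\]
\end{lemma}
\begin{proof}
Let $\Pi(t)=\prod_i(t-x_i)$ be the monic Chebyshev polynomial of degree $M$ for
$[0,\tau]$, and let $\|\cdot\|$ be the maximum norm on that interval. Put
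$U(y)=\prod_i(1+x_iy)$, and let $\tilde U$ be the power series $UH$ truncated after
degree $M$. Then
\[
t^M\tilde U(-1/t)=\Pi(t)+\sum_{i=1}^M(-1)^ih_i\Pi_i(t),
\]
where $\Pi_i$ is the polynomial part of $\Pi(t)/t^i$.

Taylor's theorem at $0$ gives $\|\Pi_i\|\le\|\Pi^{(i)}\|/i!$. Markov's inequality
\cite{BE} states that $\|f'\|\le(2M^2/\tau)\|f\|$ for polynomials of degree at most
$M$. Thus $\|\Pi_i\|\le R^i\|\Pi\|$, and the sum above has norm less than $\|\Pi\|$.
Now $\Pi$ takes the values $\pm\|\Pi\|$ alternately at $M+1$ points. So the monic
polynomial $t^M\tilde U(-1/t)$ has $M$ roots $x'_i\in[0,\tau]$, which means that
$\tilde U(y)=\prod_i(1+x'_iy)$.

The absolute values of the coefficients of $UH$, weighted by $2^i$, add up to at most
$2(1+2\tau)^M\le C$. Hence $|\tilde U-UH|\le C2^{-M}$ on the unit disc. There
$|U|\ge1/2$ and $|H|\ge1/2$. Dividing by the values at $y=1$ proves the claim.
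\end{proof}

If $y=y(z)$ is a distribution, then so is $(1+xy)/(1+x)$. It describes a variable that
is drawn from $y$ with probability $x/(1+x)$ and is zero otherwise.

\subsection{Proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pair}}]
\emph{An even approximation of $\beta$.} For $z=e^{\ii\theta}$ define
\[
u(\theta)=\tanh\big(\sinh(\lambda\cos\theta)\big),\qquad
g(\theta)=\frac{1+u(\theta)e^{\ii\theta}}2 .
\]
For real $\theta$ we have $g(\theta+\pi)=g(\theta)$, $g(-\theta)=\overline{g(\theta)}$,
$\operatorname{Re}g\ge1/2$ and $|g|\le1$. Moreover,
\begin{equation}\label{eq:g}
|g-\beta|\le e^{-2\sinh(\lambda/2)}\le n^{-20}\text{ on }\Gamma,\qquad
|g|^2=\frac{1+2u\cos\theta+u^2}4\le\frac34\text{ off }\Gamma\cup-\Gamma .
\end{equation}

If $|\operatorname{Im}\theta|\le1/(4\lambda)$, then
$|\operatorname{Im}(\lambda\cos\theta)|\le1/2$. Hence $\sinh(\lambda\cos\theta)$ lies in
the region $\{x+\ii y:|y|\le\frac12+|x|\}$, on which $\tanh$ is analytic and bounded.
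So $g$ is bounded by an absolute constant on this strip. Cauchy's estimate gives
$|g'|\le C\lambda$ on the strip of half the width. It follows that
$\operatorname{Re}g\ge1/4$ for $|\operatorname{Im}\theta|\le c/\lambda$, so $\ln g$ is
analytic and bounded there. Its Fourier series therefore has the form
\[
\ln g=\sum_{j\in\mathbb Z}\mu_jz^{2j},\qquad
\mu_j\in\mathbb R,\qquad|\mu_j|\le Ce^{-c|j|/\lambda}.
\]
Since $g(0)=1+O(n^{-20})$, on the unit circle we have
\begin{equation}\label{eq:prod}
g=\big(1+O(n^{-20})\big)\prod_{0<|j|\le M}\exp\big(\mu_j(z^{2j}-1)\big).
\end{equation}
We approximate each factor by a ratio of distributions. Let
$d_0=\lceil C_1\lambda^2\rceil$, where $C_1$ is a sufficiently large absolute constant.

\emph{Factors with $|j|\le d_0$.} Put $y=z^{2j}$, $\mu=|\mu_j|$ and $I=M^{13}$. Let
$H(y)=e^{\mu y}(1+\mu y/I)^{-I}$. The absolute values of the coefficients of $\ln H$,
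weighted by $R^i$, add up to $O(R^2/I)=O(1/M)$. So Lemma~\ref{lem:roots} applies to
$H$. The identity
\[
e^{\mu(y-1)}=\frac{H(y)}{H(1)}\Big(\frac{1+\mu y/I}{1+\mu/I}\Big)^I
\]
then gives the required ratio. If $\mu_j<0$, we exchange its numerator and
denominator. The $I$ additional variables have total variance at most
$4j^2|\mu_j|$.

\emph{Factors with $d_0<|j|\le M$.} A jump of size $2j$ may be too long for one edge,
so we express it through short jumps. Put $q=\lceil|j|/d_0\rceil$, and write
$|j|=aq+b$ with $0\le b<q$ and $a\le d_0$. Let $\chi=z^2$ if $j>0$, and let
$\chi=z^{-2}$ if $j<0$. For $t\in\{0,1/q,\dots,1\}$ consider the distribution
\[
y_t=\chi^a(1-t+t\chi).
\]
We claim that $z^{2j}=\sum_tc_ty_t^q$ for real numbers $c_t$ with $|c_t|\le(2q)^q$.

Let $\sum_ie_{t,i}x^i$ be the Lagrange basis polynomials for these $q+1$ nodes. Their
product formula gives $\sum_i|e_{t,i}|\le(2q)^q$. Interpolating $(1+x(\chi-1))^q$ in
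$x$ and comparing coefficients gives
\[
\binom qi(\chi-1)^i=\sum_te_{t,i}(1-t+t\chi)^q .
\]
Since $\chi^b=\sum_i\binom bi(\chi-1)^i$, the claim holds with
$c_t=\sum_{i\le b}e_{t,i}\binom bi/\binom qi$.

Setting $z=1$ shows that $\sum_tc_t=1$. Therefore
\[
\exp\big(\mu_j(z^{2j}-1)\big)=\prod_t\frac{H_t(y_t)}{H_t(1)},\qquad
H_t(y)=\exp(\mu_jc_ty^q).
\]
We have $2q\le R$, $q\le2|j|/d_0$ and $\ln R=O(\lambda)$. For large enough $C_1$,
\[
|\mu_jc_t|R^q\le C\exp\Big(-\frac{c|j|}\lambda+\frac{4|j|\ln R}{d_0}\Big)\le\frac12 .
\]
As $e^{1/2}-1<1$, Lemma~\ref{lem:roots} applies to every $H_t$.

\emph{The pair.} Let $P$ be the product of all numerators and $Q$ the product of all
denominators. We have used Lemma~\ref{lem:roots} $O(M^2)$ times, so \eqref{eq:prod}
gives $P=(1+O(n^{-20}))\,gQ$ on the unit circle.

Each of $P$ and $Q$ is a sum of $O(d_0M^{13})$ independent even-valued variables in
$[-d/2,d/2]$, where $d=4(d_0+1)$. The variables supplied by Lemma~\ref{lem:roots}
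number $O(M^3)$, and each is nonzero with probability at most $\tau$. Hence
\[
\Var Q\le4\sum_jj^2|\mu_j|+O(M^3\tau d^2)=O(\lambda^3).
\]
Pad the two sums with zeros until they have the same number of terms, and add the
even number $d/2$ to every term. This multiplies $P$ and $Q$ by a common even power
$z^{2\alpha}$. Set
\[
A=z^{2\alpha}P,\qquad B=z^{2\alpha}\beta Q .
\]
Both are sums of at most $\Lambda^{27}$ independent $\{0,\dots,d\}$-valued variables.
The distribution $A$ is supported on even integers, $d=O(\lambda^2)$, and
$\Var B=O(\lambda^3)$. Finally, \eqref{eq:pair} with $\kappa=0.9$ follows from
\eqref{eq:g}, from $|Q|\le1$, and from $|\beta|\le\sqrt3/2$ off $\Gamma$.
\end{proof}

\end{document}
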